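# An Inertial Relaxed CQ Algorithm with Step Size Computed before Extrapolation: Divergence under Summable Inertia and a Sharp Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Zhang (*Axioms* 2021, Theorem 6) state that an inertial relaxed CQ algorithm for the Multiple-sets Split Feasibility Problem (MSSFP) converges weakly whenever its inertial parameters $\lambda_k$ are summable. In this algorithm the self-adaptive step size, with factor $\rho\in(0,4)$, is computed at the current iterate $x^k$, whereas the gradient is taken at the extrapolated point $y^k$. We show that the statement is false and that no rate of decay of $\lambda_k$ restores it. For every positive sequence $\lambda_k\le(4-\rho)/8$, there is a problem in the plane whose iterates are unbounded for an open set of starting points. We then cap the step size by $M\|x^k-x^{k-1}\|/\|\nabla f_k(y^k)-\nabla f_k(x^k)\|$, where $f_k$ is the relaxed proximity function. Under the usual assumptions and for summable $\lambda_k$, the capped algorithm converges weakly in Hilbert spaces if $0<M\le(4-\rho)/8$. For every larger $M$ and every positive summable sequence with $\lambda_k^{1/k}\to1$, it diverges on some problem in the plane.

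**Keywords:** multiple-sets split feasibility problem; relaxed CQ algorithm; bounded perturbation; self-adaptive step size; inertia; counterexample

**MSC:** 47J25; 65K05; 90C25

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Given closed convex sets $C_i\subset\mathcal H_1$ and $Q_j\subset\mathcal H_2$, the MSSFP of Censor et al. [1] is to

$$\text{find } z\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Az\in\bigcap_{j=1}^rQ_j. \tag{1}$$

For $t=r=1$, Byrne [2] introduced the CQ algorithm, and Yang [3] replaced its two sets by half-spaces built from subgradients at the current iterate. López et al. [4] removed the need to know $\|A\|$ by using a step size of Polyak's type [5]. For general $t$ and $r$, this leads to the iteration (see Wen et al. [6])

$$x^{k+1}=P_{C^k_{[k]}}\big(x^k-\alpha_k\nabla f_k(x^k)\big),\qquad \alpha_k=\frac{\rho_kf_k(x^k)}{\|\nabla f_k(x^k)\|^2},\qquad 0<\rho_k<4. \tag{2}$$

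Here $C_{[k]}^k$ is a cyclically chosen half-space, and $f_k$ measures the violation of the relaxed sets $Q_j^k$. Both are defined in Section 3.

An algorithm is called bounded perturbation resilient [7] if it still converges when $x^k$ is replaced by $x^k+\lambda_k\nu_k$, with $\{\lambda_k\}$ summable and $\{\nu_k\}$ bounded. Results of this kind are known for subgradient projections [8] and for string averaging [9]. Inertial extrapolation goes back, for proximal methods, to Alvarez and Attouch [10]. It has been studied for the CQ algorithm [11] and for Krasnoselskii–Mann iterations [12].

Li and Zhang [13] treated inertia as a bounded perturbation of (2). Their scheme (80) is

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=P_{C^k_{[k]}}\big(y^k-\alpha_k\nabla f_k(y^k)\big), \tag{3}$$

with $\alpha_k$ as in (2) and

$$\theta_k=\frac{\lambda_k}{\max\{1,\|x^k-x^{k-1}\|\}}. \tag{4}$$

Their Theorem 6 asserts weak convergence to a solution if $\sum\lambda_k<\infty$ and $\inf\rho_k(4-\rho_k)>0$. The difficulty is that $\alpha_k$ can be arbitrarily large, and it takes no account of a constraint that holds at $x^k$ but fails at $y^k$. Hence $y\mapsto y-\alpha_k\nabla f_k(y)$ need not be quasi-nonexpansive, which is the property underlying the usual arguments. If the step size is instead recomputed at $y^k$, one obtains an instance of scheme (71) of [13]. Our counterexamples do not concern that scheme, nor scheme (79) of [13].

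The closest other work known to us is that of Oikonomou and Loizou [14] on the heavy ball method for unconstrained $L$-smooth convex minimization, with the capped Polyak step of [15]. They observed numerically that a direct combination diverges for large constant momentum. For a rescaled step with cap $\gamma\ge1/(2L)$, they proved function value bounds when the momentum is below $1/(4L\gamma-1)$, and they attributed this restriction to their proof technique. For (3), we show that a restriction coupling step size and inertia is necessary even when the inertia is summable, and we find its exact constant.

Write $m=(4-\rho)/8$, and let $L$ be the Lipschitz constant of $\nabla f_k$ given in Section 3. Our results, under the assumptions (A1)–(A3) of [13], are the following.

- For summable $\lambda_k$ and $0<\inf\rho_k\le\sup\rho_k\le\rho<4$, scheme (3) converges weakly if $L\alpha_k\theta_k\le m$ for large $k$, or if $r=1$. A safeguard that does not use $\|A\|$ makes it converge on every problem (Theorem 1 and Corollary 1).
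- For $\rho_k\equiv\rho$ and any positive $\lambda_k\le m$, scheme (3) has unbounded iterates on a planar problem with $t=r=2$, for an open set of starting points (Theorem 2). If $2^k\lambda_k\to\infty$, one fixed problem with linear and quadratic constraints suffices.
- For $\rho_k\equiv\rho$ and positive summable $\lambda_k$ with $\lambda_k^{1/k}\to1$, the constant $m$ cannot be increased, either in the condition on $L\alpha_k\theta_k$ or in the safeguard (Theorem 3).

Two of our tools are borrowed. Adding the squared previous step to the energy is familiar from [10,16], and step sizes based on a secant quotient appear in [17].

Section 2 collects standard lemmas. Section 3 contains the algorithms and the convergence theorem, and Section 4 the counterexamples. Section 5 evaluates one of them explicitly.

## 2. Preliminaries

We denote the solution set of (1) by $S$ and the metric projection onto a nonempty closed convex set $D$ by $P_D$. We write $\rightharpoonup$ for weak convergence and put $\tau_+=\max\{\tau,0\}$. The next three lemmas can be found in [18].

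**Lemma 1.** *For every $x$ and every $z\in D$, we have $\langle x-P_Dx,P_Dx-z\rangle\ge0$. The function $\frac12\|(I-P_D)x\|^2$ is convex, and its gradient $I-P_D$ is nonexpansive.*

**Lemma 2.** *Let $V_k,R_k,\sigma_k\ge0$ and $\sum\sigma_k<\infty$. If $V_{k+1}+R_k\le V_k+\sigma_k(1+V_k)$ for all large $k$, then $\{V_k\}$ converges and $\sum R_k<\infty$.*

**Lemma 3** (Opial). *Let $S\ne\emptyset$. If $\lim\|x^k-z\|$ exists for every $z\in S$, and all weak sequential cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

## 3. Algorithms and Their Convergence

We use the assumptions of [13].

**(A1)** $S\neq\emptyset$.

**(A2)** $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, where $c_i$ and $q_j$ are real-valued, convex and weakly lower semicontinuous.

**(A3)** The subdifferentials $\partial c_i$ and $\partial q_j$ are nonempty everywhere and bounded on bounded sets.

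In finite dimensions, every real-valued convex function has the properties required in (A2) and (A3).

Choose $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$, and put

$$C_i^k=\{x: c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{p:q_j(Ax^k)+\langle\eta_j^k,p-Ax^k\rangle\le0\}.$$

These sets contain $C_i$ and $Q_j$, respectively. Let $[k]\in\{1,\dots,t\}$ be congruent to $k$ modulo $t$. For fixed weights $\beta_j>0$, define

$$f_k(x)=\frac12\sum_{j=1}^r\beta_j\|(I-P_{Q_j^k})Ax\|^2,\qquad L=\|A\|^2\sum_{j=1}^r\beta_j .$$

**Lemma 4.** *The function $f_k$ is convex and $\nabla f_k$ is $L$-Lipschitz. For $x\in\mathcal H_1$ and $z\in S$,*

$$\langle\nabla f_k(x),x-z\rangle\ge2f_k(x),\qquad\|\nabla f_k(x)\|^2\le2Lf_k(x). \tag{5}$$

**Proof.** Put $r_j=(I-P_{Q_j^k})Ax$. By Lemma 1, $f_k$ is convex, its gradient $\sum_j\beta_jA^*r_j$ is $L$-Lipschitz, and $\langle r_j,Ax-Az\rangle\ge\|r_j\|^2$. Summing gives the first inequality. The second follows from the Cauchy–Schwarz inequality. □

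In particular, $\nabla f_k(x)=0$ if and only if $f_k(x)=0$. In both algorithms below, we set $\alpha_k=0$ when $f_k(x^k)=0$. This case never occurs in our counterexamples.

**Algorithm A** (scheme (80) of [13]). Choose $x^0,x^1\in\mathcal H_1$ and $\lambda_k\ge0$. For $k\ge1$, apply (3) and (4) with

$$\alpha_k=\frac{\rho_kf_k(x^k)}{\|\nabla f_k(x^k)\|^2}.$$

**Algorithm B** (safeguarded version). Fix $M>0$ and proceed as in Algorithm A, but with

$$\alpha_k=\min\left\{\frac{\rho_kf_k(x^k)}{\|\nabla f_k(x^k)\|^2},\ \frac{M\|x^k-x^{k-1}\|}{\|\nabla f_k(y^k)-\nabla f_k(x^k)\|}\right\}. \tag{6}$$

The second entry is omitted if its denominator is zero.

Algorithm B uses only the two gradients that Algorithm A already computes. The following theorem covers both.

**Theorem 1.** *Assume (A1)–(A3) and $\sum\lambda_k<\infty$. Let $\rho\in(0,4)$ and $m=(4-\rho)/8$. Let $\{x^k\}$ be generated by (3) and (4) with step sizes $\alpha_k\ge0$. Suppose that, for some $\underline\alpha>0$ and all large $k$,*

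*(S1) $\alpha_k\|\nabla f_k(x^k)\|^2\le\rho f_k(x^k)$;*

*(S2) $\alpha_k\ge\underline\alpha$ whenever $f_k(x^k)>0$;*

*(S3) $\alpha_k\|\nabla f_k(y^k)-\nabla f_k(x^k)\|\le m\|x^k-x^{k-1}\|$.*

*Then $\{x^k\}$ converges weakly to a solution of (1).*

**Proof.** Fix $z\in S$ and put $a=\rho/4$, so that $a+2m=1$. Throughout, $k$ is so large that (S1)–(S3) hold and $\lambda_{k-1},\lambda_k\le1$. Define

$$e^k=y^k-x^k,\qquad s^k=\alpha_k\nabla f_k(x^k),\qquad w^k=\alpha_k\nabla f_k(y^k)-s^k,$$

$$v^k=y^k-x^{k+1},\qquad n^k=v^k-s^k-w^k .$$

By (4), $\|e^k\|\le\lambda_k$. By (S1) and (5),

$$\|s^k\|^2\le\rho\,\alpha_kf_k(x^k)\le\frac\rho2\langle s^k,x^k-z\rangle, \tag{7}$$

and therefore $\|s^k\|\le2\|x^k-z\|$.

*Step 1: an energy identity.* The vector $n^k$ is the residual of the projection in (3). Lemma 1 gives

$$I_k:=\langle n^k,x^{k+1}-z\rangle\ge0.$$

By (5) and the convexity of $f_k$,

$$\langle s^k+w^k,y^k-z\rangle\ge2\alpha_kf_k(y^k)\ge2\alpha_kf_k(x^k)+2\langle s^k,e^k\rangle .$$

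Together with the first inequality of (7), this shows that

$$J_k:=\langle s^k+w^k,y^k-z\rangle-\frac{\|s^k\|^2}{2a}-2\langle s^k,e^k\rangle\ge0.$$

Since $v^k=n^k+s^k+w^k$ and $x^{k+1}=y^k-v^k$, we have

$$\begin{aligned}\|y^k-z\|^2-\|x^{k+1}-z\|^2&=\|v^k\|^2+2\langle v^k,x^{k+1}-z\rangle\\&=\|v^k\|^2+2I_k+2J_k+\frac{\|s^k\|^2}{a}+4\langle s^k,e^k\rangle-2\langle s^k+w^k,v^k\rangle .\end{aligned}$$

Completing the squares in $s^k$ and $w^k$, and using $1-a-m=m$, we obtain

$$\|x^{k+1}-z\|^2+m\|v^k\|^2+R_k=\|y^k-z\|^2+\frac{\|w^k\|^2}{m}-4\langle s^k,e^k\rangle, \tag{8}$$

where

$$R_k=\frac{\|s^k-av^k\|^2}{a}+\frac{\|w^k-mv^k\|^2}{m}+2I_k+2J_k\ge0 .$$

*Step 2: boundedness.* Put $V_k=\|x^k-z\|^2+m\|v^{k-1}\|^2$. Because $x^k-x^{k-1}=e^{k-1}-v^{k-1}$, condition (S3) gives $\|w^k\|\le m(\|v^{k-1}\|+\lambda_{k-1})$. Hence (8) implies

$$\begin{aligned}V_{k+1}+R_k&\le(\|x^k-z\|+\lambda_k)^2+m(\|v^{k-1}\|+\lambda_{k-1})^2+8\lambda_k\|x^k-z\|\\&\le V_k+6(\lambda_k+\lambda_{k-1})(1+V_k).\end{aligned}$$

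The last line uses $2\tau\le1+\tau^2$ and $2m\le1$. By Lemma 2, $\{V_k\}$ converges and $R_k\to0$. In particular, $\{x^k\}$, $\{y^k\}$, $\{v^k\}$ and $\{s^k\}$ are bounded.

*Step 3: the steps tend to zero.* Identity (8) has no spare multiple of $\|v^k\|^2$, so we use all four terms of $R_k$. The first two give

$$s^k-av^k\to0,\qquad w^k-mv^k\to0,\qquad\text{and hence}\qquad n^k-mv^k\to0. \tag{9}$$

Since $I_k\to0$, it follows that $\langle v^k,x^{k+1}-z\rangle\to0$. Thus $\langle v^k,y^k-z\rangle=\|v^k\|^2+o(1)$. Substituting this and (9) in the definition of $J_k$ yields

$$J_k=(a+m)\|v^k\|^2-\frac a2\|v^k\|^2+o(1)=\frac12\|v^k\|^2+o(1).$$

As $J_k\to0$, we conclude that $v^k\to0$. Consequently $s^k\to0$, $x^{k+1}-x^k\to0$, and $\lim\|x^k-z\|$ exists. By (7) and (S2), also $f_k(x^k)\to0$.

*Step 4: cluster points.* Since $x^{k+1}\in C^k_{[k]}$ and $P_{Q_j^k}Ax^k\in Q_j^k$, we have

$$c_{[k]}(x^k)\le\|\xi^k_{[k]}\|\,\|x^{k+1}-x^k\|,\qquad q_j(Ax^k)\le\|\eta_j^k\|\,\|(I-P_{Q_j^k})Ax^k\|.$$

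Both right-hand sides tend to zero by (A3) and Step 3. Suppose that $x^{k_n}\rightharpoonup\hat x$. Weak lower semicontinuity gives $q_j(A\hat x)\le0$ for every $j$. For each $i$, choose $l_n\in\{0,\dots,t-1\}$ with $[k_n+l_n]=i$. Then $x^{k_n+l_n}\rightharpoonup\hat x$ as well, so $c_i(\hat x)\le0$. Hence $\hat x\in S$, and Lemma 3 completes the proof. □

**Corollary 1.** *Assume (A1)–(A3), $\sum\lambda_k<\infty$ and $0<\inf\rho_k\le\sup\rho_k\le\rho<4$. The iterates converge weakly to a solution in each of the following cases:*

*(i) Algorithm B, with $0<M\le(4-\rho)/8$;*

*(ii) Algorithm A, if $L\alpha_k\theta_k\le(4-\rho)/8$ for all large $k$, and in particular if $\{\alpha_k\}$ is bounded;*

*(iii) Algorithm A, if $r=1$.*

**Proof.** Condition (S1) is immediate. By (5), the first entry of (6) is at least $\rho_k/(2L)$. Moreover,

$$\|\nabla f_k(y^k)-\nabla f_k(x^k)\|\le L\theta_k\|x^k-x^{k-1}\|, \tag{10}$$

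so the second entry, when present, is at least $M/(L\sup\lambda_k)$. This proves (S2). Condition (S3) follows from (6) in case (i) and from (10) in case (ii).

In case (iii), we may suppose that $f_k(x^k)>0$. Put $b=A^*\eta_1^k$, which is then nonzero. The formula for the projection onto a half-space gives

$$\alpha_k\nabla f_k(x)=\frac{\rho_k}{2}\,\frac{\big(q_1(Ax^k)+\langle b,x-x^k\rangle\big)_+}{\|b\|^2}\,b .$$

This map is $2$-Lipschitz, so (S3) holds as soon as $2\lambda_k\le m$. □

## 4. The Limits of Bounded Perturbation Resilience

In this section $\rho_k\equiv\rho\in(0,4)$, $m=(4-\rho)/8$, $r=2$, and

$$\mathcal H_1=\mathbb R^2,\qquad\mathcal H_2=\mathbb R^3,\qquad A(u,h)=(u,h,0).$$

We write $x^k=(u_k,h_k)$ and $y^k=(\bar u_k,\bar h_k)$, and we denote points of $\mathcal H_2$ by $p=(p_1,p_2,p_3)$. The constraint functions will be differentiable wherever a subgradient is needed, so the choice of subgradients plays no role.

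Both constructions use one mechanism. The normal of $Q_1^k$ is nearly orthogonal to the range of $A$, which makes $\alpha_k$ large. The iterate lies on the boundary of $Q_2^k$, and the extrapolation carries it just outside.

**Lemma 5.** *Suppose that $Q_1^k=\{p:p_1+\nu p_3\le\tau\}$ with $\tau<u_k$, and that $Ax^k\in Q_2^k$. Then, in Algorithm A,*

$$\alpha_k=\frac{\rho(1+\nu^2)}{2\beta_1},\qquad\alpha_k\nabla f_k(y^k)=\frac\rho2(\bar u_k-\tau)_+(1,0)+\alpha_k\beta_2A^*(I-P_{Q_2^k})Ay^k .$$

**Proof.** We have $(I-P_{Q_1^k})A(u,h)=(u-\tau)_+(1,0,\nu)/(1+\nu^2)$. Therefore

$$f_k(x^k)=\frac{\beta_1(u_k-\tau)^2}{2(1+\nu^2)},\qquad\nabla f_k(x^k)=\frac{\beta_1(u_k-\tau)}{1+\nu^2}\,(1,0).$$

Both formulas follow. □

### 4.1. Divergence under Arbitrarily Small Inertia

Let $\varphi$ be an even convex $C^1$ function that vanishes at $0$ and is positive elsewhere. Consider the problem with $t=2$ and

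$$c_1(u,h)=-h,\qquad c_2(u,h)=u^2,\qquad q_1(p)=\varphi(p_1)-p_3,\qquad q_2(p)=p_2. \tag{11}$$

It satisfies (A1)–(A3), and $S=\{0\}$.

**Theorem 2.** *Let $0<\lambda_k\le m$ for all $k$. There is a function $\varphi$ as above, depending only on $\{\lambda_k\}$, with the following property. For all weights $\beta_1,\beta_2>0$ and every starting point $x^0=x^1=(u_1,h_1)$ such that*

$$u_1\ne0,\qquad h_1<0,\qquad\rho\beta_2\big(1+\varphi'(u_1)^{-2}\big)>2\beta_1, \tag{12}$$

*Algorithm A applied to (11) satisfies $\|x^{2n+1}\|\to\infty$. If $2^k\lambda_k\to\infty$, one may take $\varphi(u)=u^2$.*

The set (12) is open and nonempty. If $\rho\beta_2\ge2\beta_1$, it contains almost every point of the lower half-plane. Taking any summable $\{\lambda_k\}$ in Theorem 2 disproves the assertion of [13, Theorem 6] about scheme (80).

**Proof.** *Step 1: the function $\varphi$.* We take

$$\varphi(u)=\int_0^{|u|}s\,\psi(s)\,ds,$$

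where $\psi$ is continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. If $2^k\lambda_k\to\infty$, let $\psi\equiv2$. Otherwise, set $\psi(2^{-k/4})=\min_{1\le j\le k}\sqrt{\lambda_j}$ for $k\ge1$, interpolate linearly, keep $\psi$ constant on $[2^{-1/4},\infty)$, and extend it to $0$ by continuity.

In both cases $\varphi'$ is increasing, and $0<\varphi(u)/\varphi'(u)\le u/2$ for $u>0$. By symmetry, we may assume that $u_1>0$.

*Step 2: the iterates.* Put $\kappa=\min\{1/2,\,1-\rho/4\}=\min\{1/2,2m\}$. We prove by induction that

$$0<\kappa u_{k-1}\le u_k\le u_{k-1},\qquad h_k<0\ \ (k\text{ odd}),\qquad h_k=0\ \ (k\text{ even}). \tag{13}$$

This is true for $k=1$. Suppose it is true up to $k$. Then

$$C_1^k=\{h\ge0\},\qquad C_2^k=\{u\le u_k/2\},\qquad Q_2^k=\{p_2\le0\}.$$

Lemma 5 applies with $\nu=-1/\varphi'(u_k)$ and $\tau=u_k-\varphi(u_k)/\varphi'(u_k)\in[u_k/2,u_k)$. Since $u_k\le u_1$, condition (12) gives

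$$\alpha_k\beta_2=\frac{\rho\beta_2}{2\beta_1}\big(1+\varphi'(u_k)^{-2}\big)>1. \tag{14}$$

The point to be projected in (3) has coordinates

$$\tilde u=\bar u_k-\frac\rho2(\bar u_k-\tau)_+,\qquad\tilde h=\bar h_k-\alpha_k\beta_2(\bar h_k)_+ .$$

Because $\theta_k(\kappa^{-1}-1)\le m(\kappa^{-1}-1)\le1/2$, we have $u_k/2\le\bar u_k\le u_k$. Hence

$$u_k\ge\tilde u\ge\bar u_k-\frac\rho2\Big(\bar u_k-\frac{u_k}2\Big)\ge\kappa u_k .$$

For the last inequality, it suffices to check the endpoints $\bar u_k=u_k/2$ and $\bar u_k=u_k$.

If $k$ is odd, then $\bar h_k<0$, and projection onto $C_1^k$ gives $x^{k+1}=(\tilde u,0)$. If $k$ is even, then $\bar h_k=\theta_k|h_{k-1}|>0$, and projection onto $C_2^k$ gives

$$u_{k+1}=\min\{\tilde u,u_k/2\},\qquad h_{k+1}=-(\alpha_k\beta_2-1)\,\theta_k|h_{k-1}|<0. \tag{15}$$

This proves (13).

*Step 3: growth.* From now on $k$ is even. By (13) and (15), $u_k\le2^{1-k/2}u_1$. If $\psi\equiv2$, then

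$$\frac{\lambda_k}{\varphi'(u_k)^2}\ge\frac{2^k\lambda_k}{16u_1^2}\to\infty .$$

In the other case, $u_k\le2^{-k/4}$ for large $k$. Thus $\psi(u_k)^2\le\lambda_k$, and $\lambda_k/\varphi'(u_k)^2\ge u_k^{-2}\to\infty$. In both cases, (14) shows that

$$G_k:=\frac{\lambda_k(\alpha_k\beta_2-1)}{1+u_1}\to\infty .$$

Since $\|x^k-x^{k-1}\|\le|h_{k-1}|+u_1$, formulas (4) and (15) give

$$|h_{k+1}|\ge G_k\min\{1,|h_{k-1}|\}.$$

Once $G_k\ge2$ holds permanently, the positive numbers $|h_{k+1}|$ at least double until they reach $1$. From then on, $|h_{k+1}|\ge G_k\to\infty$. □

**Remark 1.** Assuming that the iterates are bounded does not repair the statement. In (11), take $\varphi(u)=u^2$, replace $c_2$ by $-h-1$, and let $\lambda_k^{1/k}\to1$ in addition to the hypotheses of Theorem 2. Now $\tau=u_k/2$, and Step 2 gives

$$\kappa u_k\le u_{k+1}\le\max\{1/2,\,1-\rho/4\}\,u_k .$$

Hence $G_k\to\infty$ again. For even $k$, the value of $h_{k+1}$ in (15) is now truncated at $-1$. By Step 3, $h_k=-1$ for all large odd $k$. The iterates are therefore bounded and have two cluster points, the solution $(0,0)$ and the infeasible point $(0,-1)$.

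### 4.2. Optimality of the Constant $(4-\rho)/8$

The next construction is guided by (9). The gradient step at $x^k$, its inertial correction and the projection will be almost parallel, with lengths almost in the proportion $a:m:m$.

**Theorem 3.** *Let $M>m$, and let $\{\lambda_k\}$ be bounded and positive with $\lambda_k^{1/k}\to1$. There are a problem with $\mathcal H_1=\mathbb R^2$, $t=1$, $r=2$ and $S=\{0\}$ satisfying (A1)–(A3), weights $\beta_1,\beta_2$, and points $x^0,x^1$ such that Algorithm A satisfies*

$$L\alpha_k\theta_k\le M\quad\text{for all }k\ge1,$$

*while $\|x^k\|\to\infty$ geometrically. Algorithm B with this $M$ generates the same sequence.*

**Proof.** We first prescribe the iterates, then find the step sizes that produce them, and finally construct $q_1$ so that these are the self-adaptive step sizes. Let $\varepsilon\in(0,1/2]$ be small. All constants in the $O(\cdot)$ terms depend only on $\rho$.

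*Step 1: the prescribed iterates.* Put

$$c_1(u,h)=|u|+\varepsilon h,\qquad q_2(p)=|p_1|-\varepsilon p_2,\qquad\beta_1=\varepsilon,\qquad\beta_2=1-\varepsilon .$$

Then $L=1$. Let $\Gamma=1+\varepsilon^3$, and define

$$h_k=\varepsilon^{-3}\max\{1,\sup_j\lambda_j\}\,\Gamma^k,\qquad x^k=h_k\big((-1)^k\varepsilon,\,1\big)\qquad(k\ge0).$$

Define $\theta_k$ and $y^k$ from these points as in (3) and (4). Since $1\le\varepsilon h_k\le\|x^k-x^{k-1}\|\le3\varepsilon h_k$, we have

$$\frac{\lambda_k}{3\varepsilon h_k}\le\theta_k\le\varepsilon^2,\qquad\|y^k-x^k\|=\lambda_k\le\varepsilon^3h_k. \tag{16}$$

*Step 2: the step sizes.* We describe the step for even $k$. Odd $k$ is obtained by the reflection $u\mapsto-u$. We have

$$C_1^k=\{u+\varepsilon h\le0\},\qquad Q_2^k=\{p_1-\varepsilon p_2\le0\}.$$

The point $Ax^k$ lies on the boundary of $Q_2^k$, and $\bar u_k-\varepsilon\bar h_k=2\varepsilon\theta_kh_k/\Gamma$. Hence

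$$A^*(I-P_{Q_2^k})Ay^k=\frac{2\varepsilon\theta_kh_k}{\Gamma(1+\varepsilon^2)}\,(1,-\varepsilon). \tag{17}$$

For a real number $K$, put

$$X_k(K)=y^k-\frac\rho2(\bar u_k-\varepsilon^2h_k)(1,0)-\frac{2K\varepsilon h_k}{\Gamma(1+\varepsilon^2)}\,(1,-\varepsilon). \tag{18}$$

The boundary of $C_1^k$ is the line spanned by $(-\varepsilon,1)$. Therefore $P_{C_1^k}X_k(K)=x^{k+1}$ provided that

$$\langle X_k(K),(-\varepsilon,1)\rangle=\Gamma(1+\varepsilon^2)h_k,\qquad\langle X_k(K),(1,\varepsilon)\rangle\ge0. \tag{19}$$

By (16), $y^k=h_k(\varepsilon,1)+O(\varepsilon^3h_k)$. After division by $h_k$, the equation in (19) becomes

$$1-\varepsilon^2+\frac\rho2\varepsilon^2+\frac{4K\varepsilon^2}{\Gamma(1+\varepsilon^2)}=1+\varepsilon^2+O(\varepsilon^3),$$

where the error term does not depend on $K$. Its unique solution is

$$K_k=\frac14\Big(2-\frac\rho2\Big)+O(\varepsilon)=m+O(\varepsilon).$$

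For this value,

$$\frac{\langle X_k(K_k),(1,\varepsilon)\rangle}{\varepsilon h_k}=2-\frac\rho2-2K_k+O(\varepsilon)=2m+O(\varepsilon).$$

These estimates are uniform in $k$. We can thus fix $\varepsilon\le m/\rho$ so small that, for every $k\ge1$, the inequality in (19) holds and $m/2\le K_k\le(1-\varepsilon)M$.

Define

$$\alpha_k=\frac{K_k}{\beta_2\theta_k}.$$

Then $L\alpha_k\theta_k\le M$. By (16), $2\beta_1\alpha_k/\rho\ge m/(\rho\varepsilon)\ge1$. So there is $\nu_k\ge0$ with

$$\alpha_k=\frac{\rho(1+\nu_k^2)}{2\beta_1}. \tag{20}$$

Again by (16), $\nu_k^2\le6\varepsilon^2Mh_k/(\rho\lambda_k)$. Since $\lambda_k^{1/k}\to1$ and $\Gamma>1$, we have $\lambda_kh_k\to\infty$. Consequently

$$\nu_k/h_k\to0. \tag{21}$$

*Step 3: the function $q_1$.* Put $\gamma=1/(1-\varepsilon)$ and $\ell_j=|u_j|=\varepsilon h_j$, and define

$$q_1(p)=\sup_{j\ge1}\ \gamma\,\ell_j^{\gamma-1}\big(|p_1|-\varepsilon\ell_j+\nu_jp_3\big).$$

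By (21), the $j$th term tends to $-\infty$ uniformly on bounded sets. Thus $q_1$ is locally a maximum of finitely many affine functions, and in particular it is real-valued and convex. Also $q_1(0)<0$. The conditions $c_1(x)\le0$ and $q_2(Ax)\le0$ hold together only at $x=0$. Hence $S=\{0\}$, and (A1)–(A3) hold.

At $p=Ax^k$, the $j$th term is the value at $\ell_k$ of the tangent to $\ell\mapsto\ell^\gamma$ at $\ell_j$. By strict convexity, the maximum is attained only for $j=k$. So $q_1$ is affine near $Ax^k$, and

$$Q_1^k=\{p:(-1)^kp_1+\nu_kp_3\le\varepsilon^2h_k\}.$$

*Step 4: verification.* Apply Lemma 5, after reflection if $k$ is odd. By (20), the step size of Algorithm A at $x^k$ is the number $\alpha_k$ defined above. By (17) and (18), $y^k-\alpha_k\nabla f_k(y^k)=X_k(K_k)$, whose projection is $x^{k+1}$. By induction, Algorithm A generates the prescribed sequence, and $\|x^k\|=\Gamma^k\|x^0\|$.

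Finally, (10) and $L\alpha_k\theta_k\le M$ show that the second entry of (6) is never smaller than the first. Hence Algorithm B generates the same sequence. □

Combining Corollary 1(i) with Theorem 3 gives the exact range of the safeguard.

**Corollary 2.** *Fix $\rho_k\equiv\rho\in(0,4)$, $M>0$, and a positive summable sequence $\{\lambda_k\}$ with $\lambda_k^{1/k}\to1$. Algorithm B converges weakly to a solution for every problem satisfying (A1)–(A3), all weights and all starting pairs if and only if*

$$M\le\frac{4-\rho}{8}.$$

## 5. A Numerical Illustration

The divergence in Theorem 2 appears within a few iterations. In (11), take

$$\varphi(u)=u^2,\qquad\rho=2,\qquad\beta_1=\beta_2=\tfrac12,\qquad\lambda_k=(k+1)^{-2},\qquad x^0=x^1=(\tfrac12,-\tfrac12).$$

Here $L=1$ and $m=1/4$. The proof of Theorem 2 gives $u_k=2^{-k}$ and $\alpha_k=2(1+4^{k-1})$. For even $k$, it gives $h_k=0$ and

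$$h_{k+1}=-\frac{4^{k-1}|h_{k-1}|}{(k+1)^2\max\{1,(h_{k-1}^2+4^{-k})^{1/2}\}}.$$

Table 1 lists rounded values of these formulas.

**Table 1.** Algorithm A on problem (11).

| $k$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $\alpha_k$ | 10 | 130 | 2050 | 32,770 | 524,290 |
| $L\alpha_k\theta_k$ | 1.11 | 5.20 | 41.8 | 34.0 | 21.4 |
| $h_{k+1}$ | −0.222 | −0.569 | −11.9 | −202 | −2166 |

Without inertia, the same starting point gives $x^k=(2^{-k},0)$ for all $k\ge2$. With inertia, Algorithm B converges for $M=1/4$ by Corollary 1. In this example the even iterates of Algorithm A still tend to the solution, whereas in Theorem 3 the entire sequence escapes.

## 6. Conclusions

When the self-adaptive step size is computed before the inertial extrapolation, summability of the inertial parameters guarantees convergence for one set $Q_1$. For two sets $Q_1,Q_2$, no rate of decay of positive parameters is sufficient. What must be controlled is the product of the step size and the change in the gradient. The safeguard (6) does this without knowledge of $\|A\|$, and it gives weak convergence for all summable parameters when $M\le(4-\rho)/8$. This range is exact for positive summable parameters with $\lambda_k^{1/k}\to1$. We have not determined whether a larger $M$ is admissible for a prescribed sequence that decays exponentially or faster.

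## References

1. Censor, Y.; Elfving, T.; Kopf, N.; Bortfeld, T. The multiple-sets split feasibility problem and its applications for inverse problems. *Inverse Probl.* **2005**, *21*, 2071–2084.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
6. Wen, M.; Peng, J.; Tang, Y. A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. *J. Optim. Theory Appl.* **2015**, *166*, 844–860.
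7. Censor, Y.; Davidi, R.; Herman, G.T. Perturbation resilience and superiorization of iterative algorithms. *Inverse Probl.* **2010**, *26*, 065008.
8. Censor, Y.; Reem, D. Zero-convex functions, perturbation resilience, and subgradient projections for feasibility-seeking methods. *Math. Program.* **2015**, *152*, 339–380.
9. Bargetz, C.; Reich, S.; Zalas, R. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803.
10. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
11. Dang, Y.; Sun, J.; Xu, H. Inertial accelerated algorithms for solving a split feasibility problem. *J. Ind. Manag. Optim.* **2017**, *13*, 1383–1394.
12. Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791.
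13. Li, Y.; Zhang, Y. Bounded perturbation resilience of two modified relaxed CQ algorithms for the multiple-sets split feasibility problem. *Axioms* **2021**, *10*, 197.
14. Oikonomou, D.; Loizou, N. Stochastic Polyak step-sizes and momentum: Convergence guarantees and practical performance. arXiv:2406.04142.
15. Loizou, N.; Vaswani, S.; Laradji, I.H.; Lacoste-Julien, S. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. In *Proceedings of AISTATS*, 2021.
16. Malitsky, Y.; Tam, M.K. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.* **2020**, *30*, 1451–1472.
17. Malitsky, Y.; Mishchenko, K. Adaptive gradient descent without descent. In *Proceedings of ICML*, 2020.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
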